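# Stability of Reweighted TD(0) with Random Features for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The offline TD(0) algorithm of Dong and Tong divides each update by the frequency of the current state, so that all $n$ states carry equal weight. Adversarial features can still make it diverge. We ask whether typical features can, and give three sharp answers for $d<n$ random features. First, over all target chains without self-loops, the worst-case probability of instability is $\exp(-\Theta(\min\{n/d,\sqrt n\}))$. The upper bound is independent of the discount factor $\gamma$ and includes the long-run average reward. Second, if in addition no state attracts a sizable share of the visits, the threshold for stability at all discount factors is $d=n/2$. Third, with self-loops allowed, every ratio $d/n<1$ is stable when $\gamma<2(\sqrt2-1)$, and this constant cannot be raised. If the weights are equal only up to a factor $R$, the critical discount factor is $2/(1+\sqrt{1+R})$.

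## 1 Introduction

Temporal difference (TD) learning can diverge when function approximation is combined with data from another policy [4, 18]. One remedy is to change the weights that the states receive. Weights that guarantee convergence depend on the dynamics of the target policy, and must be found again whenever that policy changes.

Dong and Tong [9] use a simpler correction. Their offline TD(0) divides by the stationary distribution $\mu^b$ of the behavior policy. This requires only visit counts and serves every target policy at once. They prove an $\tilde O(1/T)$ rate, for discounted and long-run average rewards, under the condition that the matrix $D$ of the mean update satisfies $D+D^T\succ0$.

Equal weights do not enforce this condition, and Baird's counterexample already uses them. However, the features in such examples are tailored to the chain. In this work, we ask whether equal weights stabilize TD(0) when the features are chosen without reference to the chain. We show that they do, far beyond the range in which $D+D^T\succ0$, and we find where the protection ends.

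### 1.1 Related literature and our contribution

**Stability of off-policy TD.** Convergence can be restored by emphatic weights [16], stationary distribution ratios [11], weights satisfying a matrix inequality [12], or features built from the target chain [10]. Exact algebraic conditions for a given instance appear in [21]. The results of [1, 8] need at least as many features as trained states. Our results need $d<n$ features, and neither the weights nor the features depend on the target chain.

**Random features.** The closest work is [17], which uses random matrix and random graph models to study the spectrum and stability of TD as the number of parameters grows. The error of least-squares TD with random features is analyzed in [7]. We are not aware of earlier thresholds that are sharp in the worst case over chains. The Hanson–Wright inequality and a covering argument give $D+D^T\succ0$ for $d\le c\sqrt n$. Theorem 1 shows that this range cannot be extended, while stability persists for all $d=o(n)$. Theorems 2 and 3 give exact constants when $d$ is proportional to $n$.

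**Long-run average reward.** Off-policy guarantees in this setting cover tabular methods [20] and gradient methods [22]. Even tabular differential TD can be unstable when states are updated at unequal rates [2]. The stability parts of Theorems 1 and 2 apply to the plain average-reward TD(0) of [9] with function approximation.

**Non-Hermitian random matrices.** The Frobenius norm of a deterministic resolvent is known to locate the spectral edge of deformed i.i.d. matrices [5]. We use an analogous quantity for $D$. Our proof follows a resolvent along a characteristic on which it is nearly a martingale, an idea taken from [19]. We develop a discrete version that tolerates transition matrices of unbounded norm. The exact constants then come from two inequalities for Markov resolvents.

### 1.2 Problem setting

Consider a Markov decision process with states $1,\dots,n$. The target policy $\pi$ has transition matrix $P$. The data $(s_t,a_t,r_t,s_{t+1})$ follow a behavior policy $b$ that covers the actions of $\pi$ and induces an irreducible aperiodic chain. For positive weights $w$ with $\max_sw(s)=1$, we study

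$$
\theta_{t+1}=\theta_t+\eta_t\frac{w(s_t)}{\mu^b(s_t)}\frac{\pi(a_t|s_t)}{b(a_t|s_t)}
\Big(r_t+(\gamma\varphi(s_{t+1})-\varphi(s_t)-\zeta)^T\theta_t\Big)(\varphi(s_t)+\zeta).
$$

The choice $w\equiv1$ is the update of [9], and $w\propto\mu^b$ is ordinary off-policy TD(0). When $\gamma<1$, $\zeta=0$. The long-run average case is denoted by $\gamma=1$. There $\zeta$ is a unit vector in one extra coordinate, and we always take $w\equiv1$.

Let $\Phi\in\mathbb R^{n\times d}$ have rows $\varphi(s)^T$, and set $W=\operatorname{diag}(w)$ and $A=W(I-\gamma P)$. The mean update has linear part $-D\theta$, where

$$
D=\Phi^TA\Phi\quad(\gamma<1),\qquad
D=\begin{pmatrix}\Phi^TA\Phi&\Phi^T\mathbf 1\\ \mathbf 1^TA\Phi&n\end{pmatrix}\quad(\gamma=1).
$$

**Definition 1.** The *margin* $\operatorname{mar}(D)$ is the smallest real part of an eigenvalue of $D$. TD(0) is *stable* if $\operatorname{mar}(D)>0$.

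**Assumption 1.** The entries of $\sqrt d\,\Phi$ are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one.

This assumption is in force throughout. We call $P$ *loop-free* if its diagonal is zero.

**Definition 2.** A sequence of chains on $n\to\infty$ states is *diffuse* if, for every fixed $\lambda\in(0,1)$,

$$\max_j\frac1n\sum_i(I-\lambda P)^{-1}(i,j)=o(\log^{-2}n).$$

In words, a uniformly started chain spends little discounted time at any one state. This holds, for example, when the in-degrees are bounded by a power of $\log n$.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. Constants $c,C>0$ may depend on the law in Assumption 1.

## 2 Main Methodology

### 2.1 Contraction and stability

If $\operatorname{mar}(D)<0$, the mean dynamics diverge from almost every initial point. If $\operatorname{mar}(D)>c>0$, Lyapunov's theorem gives an inner product in which the mean update is a $c$-contraction in the sense of [9]. With bounded rewards and standard decreasing step sizes, the iterates then converge almost surely, by [18, Theorem 2] in the new coordinates. Under the realizability assumption of [9], the limit is the true parameter.

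Euclidean contraction is more restrictive. Proposition 2 of [9] states that $A+A^T\succeq2(1-\gamma)I$ when $w\equiv1$, which would make every full-rank $\Phi$ stable. Its proof uses $\|P\|\le1$, which holds only for doubly stochastic $P$. For $P=\mathbf 1e_1^T$, the matrix $(P+P^T)/2$ has eigenvalue $(1+\sqrt n)/2$. A single feature then causes divergence whenever $\gamma>2/(1+\sqrt n)$.

### 2.2 A deterministic surrogate

For a complex $n\times n$ matrix $B$ and a scalar $\ell\ne0$ with $\ell+B$ invertible, define

$$
L=B(\ell+B)^{-1},\qquad N=I-L,\qquad z=\ell\Big(1-\frac{\operatorname{tr}L}{d}\Big).\tag{1}
$$

Section 3.1 shows that, when $L$ is suitably small, $-z$ is unlikely to be an eigenvalue of $\Phi^TB\Phi$. Since $\operatorname{tr}L=\|L\|_F^2+\operatorname{tr}(LN^*)$ and $\ell L=NB$,

$$
\operatorname{Re}\ell\,\Big(1-\frac{\|L\|_F^2}{d}\Big)=\operatorname{Re}z+\frac1d\operatorname{Re}\operatorname{tr}(NBN^*).\tag{2}
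$$

For $\gamma<1$ we use $B=A$. For $\gamma=1$, let $J=\mathbf 1\mathbf 1^T/n$, $\xi=n/(z+n)$ and $B=(I-\xi J)A$. Then $z+\Phi^TB\Phi$ is the Schur complement of the entry $z+n$ in $z+D$. Because $AJ=0$, the matrices $B$ and $A$ have the same spectrum, and

$$
B(\ell+B)^{-1}=(I-\xi J)A(\ell+A)^{-1}.\tag{3}
$$

Thus the relation between $z$ and $\ell$ is the same as for $B=A$.

### 2.3 Two inequalities for Markov resolvents

In this subsection $B=A$. The quadratic form of $A$ can be very negative, but (2) evaluates it only on rows of the resolvent. On those rows, the number of states plays no role.

**Lemma 1.** Suppose $1/R\le w\le1$ and $\gamma<2/(1+\sqrt{1+R})$. There is $c=c(\gamma,R)>0$ such that, whenever $\operatorname{Re}\ell\ge0$, every row $x$ of $N$ satisfies $\operatorname{Re}(xAx^*)\ge c\|x\|^2$.

For larger $\gamma$, individual rows can contribute negatively. The next lemma balances them against the others. Define

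$$T=\frac{\operatorname{Re}(\ell\operatorname{tr}L)}{n\operatorname{Re}\ell},\qquad F=\frac{\|L\|_F^2}{n}.$$

**Lemma 2.** Suppose $w\equiv1$, $P$ is loop-free, $\gamma\in(0,1]$ and $\operatorname{Re}\ell>0$. Then $T\ge1/(2+\operatorname{Re}\ell)$. If $T<1/2$, then also

$$F\le T-\frac{1/2-T}{|1+\ell|}.$$

## 3 Stability Analysis for TD(0)

### 3.1 Random compression of a general matrix

Our first result does not use the Markov structure.

**Proposition 1.** Use the notation (1).

1. Let $L(t)$ be a deterministic matrix function, holomorphic near the closed unit disc, with $\|L(t)\|_F,\|L'(t)\|_F\le\eta\sqrt d$ on that disc. With probability at least $1-C\exp(-c\min\{\eta^{-2},\sqrt d/\eta\})$, the matrix $z+\Phi^TB\Phi$ is invertible simultaneously for all pairs $(B,\ell)$ with $L\in\{L(t):|t|\le1\}$.

2. Fix $(B,\ell)$ with $z\neq0$, $\|L\|_F^2\le(1-\epsilon)d$ and $\|L\|\le\eta^2\sqrt d$, where $\eta\ge d^{-1/24}$. With probability at least $1-Cd^3e^{-c/\eta^2}$,
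$$\|(z+\Phi^TB\Phi)^{-1}\|\le2d/|\ell|.$$
Here $c$ and $C$ also depend on $\epsilon$.

The first part avoids a union bound over $z$, which matters for Theorem 1. The second part reaches the boundary $\|L\|_F^2=d$, which matters for the exact constants.

### 3.2 Application to policy evaluation

We begin with a bound that holds for every chain. Let

$$\bar a=\frac{\operatorname{tr}A}{n}=\frac1n\sum_sw(s)(1-\gamma P(s,s)).$$

For equal weights and a loop-free chain, $\bar a=1$ at every discount factor.

**Theorem 1.**

1. For all $n$, $d$, $P$, $w$ and $\gamma\in(0,1]$,
$$\mathbb P\Big(\operatorname{mar}(D)\le\frac{\bar an}{2d}\Big)\le C\exp\Big(-c\min\Big\{\frac{\bar a^2n}{d},\ \bar a\sqrt n\Big\}\Big).$$

2. Let the features be Gaussian, $w\equiv1$, $\gamma\in[1/2,1)$ and $d\le n/2$. For all large $n$, there is a loop-free chain with
$$\mathbb P(\operatorname{mar}(D)<0)\ge\exp\big(-C\min\{n/d,\sqrt n\}\big).$$
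For this chain, $\mathbb P(D+D^T\succeq0)\to0$ if $d/\sqrt n\to\infty$.

Thus, when $\sqrt n\ll d\ll n$, TD(0) is stable with high probability even on chains where the contraction condition almost always fails.

The reweighting is essential. Take one Gaussian feature, and let $w$ concentrate on a state that moves deterministically to another state. The probability of instability then tends to $\arctan(\gamma)/\pi$, however large $n$ is.

The chain in part 2 sends every other state to a single state. Once this is excluded, the number of features can be proportional to $n$.

**Theorem 2.** Let $w\equiv1$ and $d=\lfloor\alpha n\rfloor$.

1. Suppose $0<\alpha<1/2$. For every diffuse sequence of loop-free chains and any discount factors $\gamma_n\in(0,1]$,
$$\mathbb P\big(\operatorname{mar}(D)\ge(1-2\alpha)^2/11\big)\to1.$$

2. Suppose $1/2<\alpha<1$ and the features are Gaussian. There is a diffuse sequence of loop-free chains such that $\mathbb P(\operatorname{mar}(D)<0)\to1$ for every fixed $\gamma<1$ sufficiently close to $1$.

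The margin in part 1 involves neither the discount factor nor a spectral gap of the target chain.

## 4 The Critical Discount Factor with Approximate Weights

We next ask which discount factors are safe for every ratio $d/n<1$. Self-loops are now allowed, and the weights need only agree up to a factor $R$. This covers division by a fixed, inexact estimate of $\mu^b$. It also covers ordinary off-policy TD(0), with $R=\max\mu^b/\min\mu^b$.

**Theorem 3.** Fix $R\ge1$, let $d=\lfloor\alpha n\rfloor$, and set

$$\gamma_c(R)=\frac{2}{1+\sqrt{1+R}}.$$

1. If $\gamma<\gamma_c(R)$, then $\mathbb P(\operatorname{mar}(D)>0)\to1$ for every $\alpha\in(0,1)$, every diffuse sequence of chains, and all weights in $[1/R,1]$.

2. If $\gamma_c(R)<\gamma<1$ and the features are Gaussian, then $\mathbb P(\operatorname{mar}(D)<0)\to1$ for some $\alpha\in(0,1)$, some diffuse sequence of chains, and some weights in $[1/R,1]$.

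For the algorithm of [9], the critical value is $\gamma_c(1)=2(\sqrt2-1)\approx0.828$. Without control of the weights no discount factor is safe, because $\gamma_c(R)\to0$.

The constant has a simple interpretation. Consider two states, where a state of weight $1$ moves to an absorbing state of weight $1/R$. Then $A+A^T\succ0$ exactly when $R\gamma^2<4(1-\gamma)$, that is, when $\gamma<\gamma_c(R)$. Random features on a large state space therefore have the same critical discount factor as the worst feature on this two-state chain.

## 5 Conclusion

Equalizing the state weights protects offline TD(0) against typical features, although it cannot protect against all features. We determined the exponent of the failure probability, the largest feature ratio that is safe for all discount factors, and the largest discount factor that is safe for all feature ratios. The divergence results are proved for Gaussian features only. We have not determined the whole boundary in the $(\alpha,\gamma)$ plane, and we do not address the approximation error when realizability fails.

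## Appendix A. Proof of the auxiliary results

In both proofs, $a=\operatorname{Re}\ell$ and $x$ is row $s$ of $N$, so that $x(\ell+A)=\ell e_s^T$.

### A.1 Proof of Lemma 1

Let $t=|x_s|$, $m=\sum_{j\ne s}|x_j|$ and $p=\gamma|(xWP)_s|$. For $j\ne s$ we have $(\ell+w(j))x_j=\gamma(xWP)_j$. Since $\|xWP\|_1\le\|xW\|_1$,

$$p+\Big(a+\frac{1-\gamma}R\Big)m\le\gamma w(s)t.\tag{4}$$

Also $(xA)_j=-\ell x_j$ for $j\neq s$, which gives

$$\operatorname{Re}(xAx^*)\ge w(s)t^2-pt-am^2.$$

The function $pt+am^2$ is convex in $(p,m)$. Its maximum over the triangle given by (4) and $p,m\ge0$ is attained at a vertex. Using $a/(a+u)^2\le1/(4u)$, we get

$$pt+am^2\le w(s)t^2\max\Big\{\gamma,\frac{R\gamma^2}{4(1-\gamma)}\Big\}.$$

The maximum is less than one by hypothesis. Finally, (4) gives $\|x\|\le t+m\le(1+R/(1-\gamma))t$. ∎

### A.2 Proof of Lemma 2

Let $\rho=|1+\ell|$ and $\nu=(\rho-1)/a\ge1$. For $j\ne s$ we have $(1+\ell)x_j=\gamma(xP)_j$. Summing absolute values gives

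$$\gamma|(xP)_s|+(\rho-1)\sum_{j\ne s}|x_j|\le|x_s|.$$

In particular $x_s\ne0$. Set $f=\gamma(xP)_s/x_s$, $m_j=|x_j/x_s|$ and $m_0=\sum_{j\ne s}m_j$. Then $|f|+(\rho-1)m_0\le1$. Because $P$ is loop-free, $|f|\le m_0$ and $\rho m_j\le1+m_0-m_j$. Hence $|f|\le1/\rho$, and $m=(1-|f|)/(\rho-1)\ge m_0$ satisfies

$$\frac1\rho\le m\le\frac1{\rho-1},\qquad \omega:=\sum_{j\ne s}m_j^2\le\frac{m(1+m)}{1+\rho}.\tag{5}$$

Put $y=(1-f)/\ell$ and $k=\operatorname{Re}(1-f)/a\ge\nu m$. Then $x_s=1/(1+y)$, and $T$ and $F$ are the averages over $s$ of

$$T_s=\frac{|y|^2+k}{|1+y|^2},\qquad F_s=\frac{|y|^2+\omega}{|1+y|^2}.$$

By the Cauchy–Schwarz inequality, $T_s\ge k/(1+k)$. Moreover, $k\ge\nu/\rho=(1-1/\rho)/a\ge1/(1+a)$. This proves the first claim.

If $\nu\ge\rho$, then $T_s\ge1/2$ for every $s$. We may therefore assume $u=(\nu-1)/(\rho-1)\in[0,1)$. Define

$$\lambda=\frac{1+1/\rho}{1-u}=\frac{1-\rho^{-2}}{1-\nu/\rho},$$

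which does not depend on $s$. Direct expansion gives

$$|1+y|^2\Big[\lambda\big(T_s-\tfrac12\big)-\big(F_s-\tfrac12\big)\Big]=\lambda(k-1)+1-\omega+\frac{\lambda-1}2|y-1|^2.\tag{6}$$

For the first term on the right,

$$\lambda(k-1)\ge\lambda\nu(m-1/\rho)-(1-\rho^{-2})\ge(1+1/\rho)(m-1).$$

For the last term, we use

$$\lambda-1\ge\frac{1+2u}\rho,\qquad|\ell|^2=(\rho-1)^2\Big(1+\frac{2u}\nu\Big),\qquad\operatorname{Re}(1-f-\ell)\ge(\rho-1)(m-1).$$

These show that it is at least $(m-1)_+^2/(2\rho)$. With (5), the right side of (6) is therefore at least

$$\frac{(m-1)_+^2}{2\rho}-\frac{(m-1/\rho)(m-1-\rho)}{1+\rho}.$$

This is nonnegative when $m\le1+\rho$. When $m>1+\rho$, we have $(m-1/\rho)(m-1-\rho)\le(m-1)(m-2)$. We also have $2\rho(m-2)\le(1+\rho)(m-1)$, because $(\rho-1)m\le1$. So it is nonnegative in this case too.

Averaging over $s$ gives $F\le\frac12-\lambda(\frac12-T)$. The second claim follows from $\lambda\ge1+1/\rho$. ∎

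## Appendix B. Proof of Proposition 1

Let $h=d^{-1/2}$, and let $g_1,\dots,g_d$ be the columns of $\sqrt d\,\Phi$. We use two standard inequalities.

* **Hanson–Wright [14].** For deterministic $M$, $\|g^TMg-\operatorname{tr}M\|_{\psi_1}\le C\|M\|_F$. In particular, $\|Mg\|^2$ has $\psi_1$ norm at most $C\|M\|_F^2$.
* **Bernstein [13].** Suppose a Hilbert space martingale starts at zero and has $d$ increments of conditional $\psi_1$ norm at most $h\sigma$. Its maximal norm exceeds $u$ with probability at most $2\exp(-c\min\{u^2/\sigma^2,u/(h\sigma)\})$.

**The recursion.** Set $Y_0=hL$. Given $Y=Y_k$ and $g=g_{k+1}$, define

$$\tilde Y=(I-hY)^{-1}Y,\qquad\Delta_k=1+h(g^T\tilde Yg-\operatorname{tr}Y_0),\qquad Y_{k+1}=\tilde Y-\frac{h\tilde Ygg^T\tilde Y}{\Delta_k}.\tag{7}$$

Let $\beta=z/\ell=1-h\operatorname{tr}Y_0$, and suppose first that $\beta\ne0$. Put

$$M_k=I+hY_0\sum_{j\le k}\big(g_jg_j^T/\beta-I\big).$$

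As long as (7) is defined, induction and the Sherman–Morrison formula give

$$Y_k=M_k^{-1}Y_0,\qquad M_{k+1}=M_k(I-hY_k)(I+h\tilde Ygg^T/\beta).$$

The last factor has determinant $\Delta_k/\beta$. Since $M_d=\beta^{-1}(\ell+B)^{-1}(z+B\Phi\Phi^T)$, we obtain

$$\det(z+\Phi^TB\Phi)=\ell^{\,d-n}\det(\ell+B)\prod_{k<d}\Delta_k\det(I-hY_k).\tag{8}$$

By continuity in $\ell$, (8) also holds when $\beta=0$. Thus $z+\Phi^TB\Phi$ is invertible whenever all $d$ steps are defined.

**Part 1.** Let $\mathcal H$ be the Hilbert space of holomorphic functions on the unit disc with norm

$$\|f\|^2=C_0\int_{|t|=1}\big(|f|^2+|f'|^2\big).$$

By Sobolev's inequality, we can fix $C_0$ so that $\sup|f|\le\|f\|$ and $\|f_1f_2\|\le\|f_1\|\|f_2\|$. We run (7) once, with matrix entries in $\mathcal H$, starting from $Y_0=hL(\cdot)$.

Frobenius norms now use the norm of $\mathcal H$ on each entry. They are submultiplicative and satisfy $\|\operatorname{tr}(XY)\|\le\|X\|_F\|Y\|_F$. The Hanson–Wright bounds remain valid, by expansion in an orthonormal basis of $\mathcal H$ and Minkowski's inequality. After multiplying $\eta$ by a constant, $\|Y_0\|_F\le\eta$. We may assume that $\eta$ is small.

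Let $U_k=(Y_k,\operatorname{tr}Y_k)$, and stop when $\|U_k-U_0\|>\eta$. Before that time,

$$\Lambda=1+\eta^{-1}\|g^T\tilde Yg-\operatorname{tr}Y_0\|+\eta^{-2}\big(\|Yg\|^2+\|Y^Tg\|^2\big)$$

has conditional $\psi_1$ norm at most $C$. On $\{h\eta\Lambda\le1/2\}$, both inverses in (7) exist by Neumann series. With $Z=Y(gg^T-I)Y$, we have on this event

$$\|U_{k+1}-U_k\|\le Ch\eta^2\Lambda,\qquad U_{k+1}-U_k=-h(Z,\operatorname{tr}Z)+O(h^2\eta^3\Lambda^2).$$

Freeze the process if $h\eta\Lambda>1/2$. This ever happens with probability at most $Cde^{-c\sqrt d/\eta}\le C'e^{-c'\sqrt d/\eta}$.

Since $Z$ has conditional mean zero, the truncated increments have conditional means $O(h^2\eta^3)$. These sum to at most $C\eta^3\le\eta/2$. By Bernstein's inequality, the martingale part stays below $\eta/2$ outside an event of the claimed probability. The recursion then completes all $d$ steps. Evaluating it at each $t$ and applying (8) proves part 1.

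**Part 2.** The entries are now complex numbers, and we may again assume that $\eta$ is small. We follow

$$\tau=\operatorname{tr}Y-\operatorname{tr}Y_0,\qquad f=\|Y\|_F^2,\qquad q=\operatorname{tr}\big((Y^*Y)^2\big).$$

Initially $\tau=0$, $f\le1-\epsilon$ and $q\le\eta^4$. Stop when one of

$$|\tau|\le1,\qquad f\le2/\epsilon,\qquad q\le C_1\eta^4\tag{9}$$

fails. The constant $C_1$ is chosen below, and we may assume $C_1\eta^4\le1$. Before stopping,

$$\Lambda=1+|g^T\tilde Yg-\operatorname{tr}Y_0|+\|Yg\|^2+\|Y^Tg\|^2$$

has bounded conditional $\psi_1$ norm. So $\Lambda\le d^{1/12}$ at every step, except with probability $Cde^{-c/\eta^2}$. On this event, in nuclear norm,

$$Y_{k+1}-Y_k=-hZ+h^2E+O(h^3\Lambda^3),$$

$$E=Y^3-Y^2gg^TY-Ygg^TY^2+(g^TYg-\operatorname{tr}Y_0)Ygg^TY.$$

Expectations below are conditional on the past. If $m_4$ is the fourth moment of an entry of $g$, then

$$\mathbb EE=Y\Omega Y,\qquad\Omega=Y^T+(m_4-3)\operatorname{diag}(Y)+\tau I,\qquad\|\Omega\|\le Cq^{1/4}+|\tau|.$$

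The increment of each of $\tau,f,q$ has the form $hO_1+h^2O_2+O(h^3\Lambda^3)$. Here $O_1$ is a centered quadratic form in $g$, and $|O_2|\le C\Lambda^2$. We have the following bounds.

| Quantity | Bound on the $\psi_1$ norm of $O_1$ | Bound on $\mathbb EO_2$ |
|---|---|---|
| $\tau$ | $C\lVert Y^2\rVert_F\le Cq^{1/2}$ | $C(q^{1/4}+\lvert\tau\rvert)$, in modulus |
| $f$ | $C\lVert YY^*Y\rVert_F\le Cq^{3/4}$ | $f^2+Cq^{1/4}$ |
| $q$ | $C\lVert (YY^*)^2Y\rVert_F\le Cq^{5/4}$ | $Cq$ |

The middle column is Hanson–Wright. For the last column:

* For $\tau$, $O_2=\operatorname{tr}E$, and the bound follows from that on $\Omega$.
* For $f$, $O_2=\|Z\|_F^2+2\operatorname{Re}\operatorname{tr}(Y^*E)$. We have $\mathbb E\|Z\|_F^2\le\mathbb E[\|Yg\|^2\|Y^Tg\|^2]\le f^2+Cq$, because both factors have mean $f$ and variance at most $Cq$. The other term has mean at most $2f\|Y\|\|\Omega\|$.
* For $q$, $O_2=\|Y^*Z+Z^*Y\|_F^2+2\|ZY^*\|_F^2+4\operatorname{Re}\operatorname{tr}(Y^*YY^*E)$. The first two terms have mean at most $Cqf$, by Cauchy–Schwarz. The third has mean at most $4q\|Y\|\|\Omega\|$.

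By Bernstein's inequality, the three partial sums of $hO_1$ stay below $\eta$, $\eta$ and $\eta^4$ respectively, except with probability $Ce^{-c/\eta^2}$. Truncate $O_2$ at $\Lambda\le d^{1/12}$ and apply Azuma's inequality. The partial sums of $h^2(O_2-\mathbb EO_2)$ are then $O(d^{-1/4})$, except with probability $Ce^{-cd^{1/6}}$. The remainders also sum to $O(d^{-1/4})$, and $d^{-1/4}\le\eta^6$.

Hence, up to and including the stopping time,

$$q_k\le C\eta^4+\frac Cd\sum_{j<k}q_j,\qquad|\tau_k|\le C'\eta+\frac Cd\sum_{j<k}|\tau_j|,\qquad f_k\le1-\epsilon+C'\eta+\frac1d\sum_{j<k}f_j^2.$$

Only $C'$ depends on $C_1$. Gronwall's inequality gives $q_k\le Ce^C\eta^4$, so we take $C_1=Ce^C$. For small $\eta$, it also gives $|\tau_k|\le1$. Comparison with the equation $f'=f^2$ gives

$$f_k\le\big((1-\epsilon/2)^{-1}-k/d\big)^{-1}\le2/\epsilon.$$

Thus (9) never fails.

It remains to bound the inverse. Let $\Phi'$ consist of the first $d-2$ columns of $\Phi$, let $\Gamma=(g_{d-1},g_d)$, and set

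$$Y^\circ=(I-2hY_{d-2})^{-1}Y_{d-2}=h\beta(z+B\Phi'\Phi'^T)^{-1}B.$$

The Schur complement of the first $d-2$ coordinates in $z+\Phi^TB\Phi$ equals

$$\ell\big[I_2+h(\Gamma^TY^\circ\Gamma-\operatorname{tr}(Y_0)I_2)\big].$$

By (9) and Hanson–Wright, the bracket is within $1/2$ of $I_2$, except with probability $Ce^{-c\sqrt d}$. So the last $2\times2$ block of $(z+\Phi^TB\Phi)^{-1}$ has norm at most $2/|\ell|$. The columns of $\Phi$ are exchangeable. A union bound over pairs of columns therefore bounds every entry by $2/|\ell|$, and the norm by $2d/|\ell|$. ∎

## Appendix C. Proof of Theorem 1

**Part 1.** We may assume $d\le\bar a^2n/256$, since otherwise the bound is trivial for large $C$. Let $\delta=4d/(\bar an)\le1/64$. Set

$$1/\ell=u=\delta(1+t)/2,\qquad|t|\le1.$$

Then $\ell$ ranges over $\{\operatorname{Re}\ell\ge1/\delta\}\cup\{\infty\}$.

The rows of $A$ have $\ell_1$ norm at most $2$. Hence the rows of $L=uA(I+uA)^{-1}$ and of $dL/dt$ have $\ell_1$ norm at most $C\delta$. Proposition 1(1) applies with

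$$\eta=C\delta\sqrt{n/d}=4C\sqrt{d/n}/\bar a,$$

which gives the stated probability.

We next check which values of $z$ are covered. By (1),

$$z(\ell)=\ell-\frac{\bar an}d+e(\ell),\qquad|e(\ell)|\le\frac{8\delta n}d\le\frac1{2\delta}.$$

Suppose $\operatorname{Re}z\ge-\bar an/(2d)$. The closed disc of radius $1/\delta$ about $z+\bar an/d$ lies in $\{\operatorname{Re}\ell\ge1/\delta\}$. The map $\ell\mapsto z+\bar an/d-e(\ell)$ sends this disc into itself. By Brouwer's theorem, $z=z(\ell)$ for some admissible $\ell$. This proves the claim for $\gamma<1$.

For $\gamma=1$, replace $L$ by $(I-\xi J)L$ as in (3), with $\xi=n/(z(\ell)+n)$. We have

$$|z(\ell)+n|\ge\tfrac12\big|\ell+n(1-\bar a/d)\big|\ge\tfrac12\max\{|\ell|,n/4\}.$$

Also $z'(\ell)=1-\operatorname{tr}(L^2)/d$ is bounded. Thus $|\xi|$ and $|u\,d\xi/du|=|\ell\,d\xi/d\ell|$ are bounded by constants, and $\xi$ is holomorphic at $u=0$. Since $\|L\|_F\le C|u|\sqrt n$, the new function satisfies the same bounds as $L$, up to a constant. The same argument applies.

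**Part 2.** Let $m=n-1$. Every state other than $1$ moves to state $1$, and state $1$ moves uniformly to the others. With $v=(\mathbf 1-e_1)/\sqrt m$,

$$P=\sqrt m\,ve_1^T+e_1v^T/\sqrt m.$$

Let $\Pi$ be the orthogonal projection onto the range of $\Phi$, and let $Q$ be its $2\times2$ compression to the basis $(e_1,v)$. Then

$$\frac{\det D}{\det(\Phi^T\Phi)}=1-\gamma\big(\sqrt m+1/\sqrt m\big)Q_{12}-\gamma^2\det Q.$$

Since $\det Q\ge0$, the matrix $D$ has a negative eigenvalue whenever $\gamma\sqrt m\,Q_{12}>1$.

By rotation invariance, $Q_{11}$ has law $\mathrm{Beta}(d/2,(n-d)/2)$ and $Q_{12}=\omega\sqrt{Q_{11}(1-Q_{11})}$. Here $\omega$ is a coordinate of an independent uniform unit vector in $\mathbb R^m$. Its density gives $\mathbb P(\sqrt m\,\omega>y)\ge ce^{-Cy^2}$ for $0\le y\le\sqrt m/2$.

Put $t=\max\{d/n,n^{-1/2}\}$. The event $\{t/2\le Q_{11}\le3/4\}$ has probability at least $e^{-C/t}$. For $d\ge\sqrt n$, this follows from Chebyshev's inequality. For $d<\sqrt n$, use that $Q_{11}$ stochastically dominates a squared coordinate of a uniform unit vector in $\mathbb R^n$, and that $\mathbb P(Q_{11}>3/4)\le e^{-cn}$. On this event it suffices that $\sqrt m\,\omega>6/\sqrt t$, which also has probability at least $e^{-C/t}$.

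Finally, if $d/\sqrt n\to\infty$, the top eigenvalue of $\Pi(P+P^T)\Pi/2$ is

$$\tfrac12\big(\sqrt m+1/\sqrt m\big)\big(Q_{12}+\sqrt{Q_{11}Q_{22}}\big)=(1+o_{\mathbb P}(1))\frac d{2\sqrt n}.$$

When this exceeds $1/\gamma$, the matrix $D+D^T$ has a negative eigenvalue. ∎

## Appendix D. Proof of stability in Theorems 2 and 3

Constants in this appendix may depend on $\alpha$, and for Theorem 3 also on $\gamma$ and $R$. We first give a common reduction.

**Lemma 3.** Let the chains be diffuse, $d=\lfloor\alpha n\rfloor$, and $\mu\ge0$ fixed. Suppose there are constants $c>0$ and $\lambda\in(0,1)$ with the following property for all large $n$. Every $z\ne0$ with $\operatorname{Re}z\ge-\mu$ arises in (1), with $B=A$, from some $\ell$ such that

$$|\ell|\ge c,\qquad\|L\|_F^2\le(1-c)d,\qquad|N|\le(I-\lambda P)^{-1}\ \text{entrywise}.$$

Then $\mathbb P(\operatorname{mar}(D)>\mu)\to1$.

*Proof.* The matrix $|L|$ has bounded row sums, and its column sums are $o(n/\log^2n)$. Hence $\|L\|^2=o(n/\log^2n)$, uniformly in $z$. We can therefore apply Proposition 1(2) with $\eta^{-2}/\log n\to\infty$. When $\gamma=1$, we have $|1-\xi|=|z/(z+n)|\le1$ for large $n$. So $\|I-\xi J\|\le1$, and the replacement (3) increases neither norm of $L$.

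By Markov's inequality, $\|\Phi\|\le n$ with probability tending to one, and then $\|D\|\le n^3$. On this event, for each fixed $z$ as above, $\|(z+D)^{-1}\|\le n^{C}$ except with probability $n^{-\omega(1)}$. For $\gamma=1$ this uses the block inversion formula.

Take a union bound over a net of $\{\operatorname{Re}z\ge-\mu,\ |z|\le n^3\}$ that has mesh $n^{-C}/2$ and avoids zero. A Neumann series then shows that $z+D$ is invertible on the whole set. ∎

To find $\ell$, we use Brouwer's theorem. If $a_1,\dots,a_n$ are the eigenvalues of $A$, equation (1) says that $\ell$ is a fixed point of

$$\Psi(\ell)=z+\frac1d\sum_i\frac{\ell a_i}{\ell+a_i}=z+\frac1d\sum_i\Big(a_i-\frac{a_i^2}{\ell+a_i}\Big).$$

By Gershgorin's theorem, $|a_i|\le2$ and $\operatorname{Re}a_i\ge(1-\gamma)\min w$.

**Proof of Theorem 2(1).** Set

$$\alpha_n=d/n,\quad\epsilon=(1-2\alpha)/20,\quad\alpha'=(1+\epsilon)\alpha_n,\quad a_0=1/\alpha'-2.$$

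Then $1-2\alpha'\ge19\epsilon$, so $a_0\ge38\epsilon$ and $\epsilon a_0\ge\mu:=(1-2\alpha)^2/11$.

Let $\operatorname{Re}z\ge-\mu$. If $a=\operatorname{Re}\ell\ge a_0$, Lemma 2 gives

$$\operatorname{Re}\Psi(\ell)=\operatorname{Re}z+\frac{aT}{\alpha_n}\ge-\epsilon a_0+\frac{a_0}{\alpha_n(2+a_0)}=a_0.$$

Thus $\Psi$ maps the half-plane $\{a\ge a_0\}$ into a bounded subset of itself, and has a fixed point there. At this point,

$$T=\alpha_n(1-\operatorname{Re}z/a)\le\alpha'<1/2.$$

Let $\rho=|1+\ell|$. If $\rho\le3/\alpha_n$, Lemma 2 yields

$$\frac{\|L\|_F^2}d=\frac F{\alpha_n}\le1+\epsilon-\frac{1/2-\alpha'}3\le1-\epsilon.$$

If $\rho>3/\alpha_n$, the rows of $L$ have $\ell_1$ norm at most $2/(\rho-1)\le\alpha_n$. Then $\|L\|_F^2/d\le\alpha_n\le1/2$.

Finally, the Neumann series gives $|N|\le(I-P/(1+38\epsilon))^{-1}$ entrywise. Lemma 3 applies. ∎

**Proof of Theorem 3(1).** Let $z\ne0$ and $\operatorname{Re}z\ge0$. For $\operatorname{Re}\ell\ge0$, each term $\ell a_i/(\ell+a_i)$ is bounded and has nonnegative real part. Hence $\Psi$ has a fixed point with $0\le\operatorname{Re}\ell\le\operatorname{Re}z+C$. It is nonzero because $z\ne0$.

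By (2) and Lemma 1,

$$\operatorname{Re}\ell\,\big(1-\|L\|_F^2/d\big)\ge\operatorname{Re}z+c\|N\|_F^2/d>0.$$

Thus $\|L\|_F<\sqrt d$, and so $\|N\|_F\ge\sqrt n-\sqrt d\ge(1-\sqrt\alpha)\sqrt n$. Substituting this back gives

$$1-\frac{\|L\|_F^2}d\ge\frac{\operatorname{Re}z+c'}{\operatorname{Re}z+C}\ge c''.$$

With $U=(\ell+W)^{-1}W$, we have $N=(I-\gamma UP)^{-1}(I-U)$. Therefore

$$|N|\le\min\{1,R|\ell|\}\,(I-\gamma P)^{-1}\quad\text{entrywise}.$$

Together with the lower bound on $\|N\|_F$, this also bounds $|\ell|$ from below. Lemma 3 applies with $\mu=0$. ∎

## Appendix E. Proof of divergence in Theorems 2 and 3

Both results use one construction. Fix $\kappa\in(0,1]$, $r\in\{1,2\}$, $w_0\in(0,1]$ and $\gamma<1$. Let $K=\lceil\log^3n\rceil$ and $p=\lfloor\kappa n/K\rfloor-3$. The chain has three kinds of states:

* There are $K$ *cores*. Each is a deterministic cycle of length $r$ with weight $w_0$.
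* Each core has $p$ *leaves* of weight $1$, which move to its first state.
* The remaining states have weight $1$ and form isolated two-cycles, with one simple random walk on a triangle if parity requires it.

Every component has size $O(n/K)$, so the sequence is diffuse. It is loop-free when $r=2$.

Let $A_c$ be the $r\times r$ block of $A$ on one core. For $\ell>0$, define

$$\mu_0=\kappa\delta_1+\frac{1-\kappa}2(\delta_{1-\gamma}+\delta_{1+\gamma}),\qquad x=e_1^T(I+A_c/\ell)^{-1},$$

$$T_0=\int\frac t{\ell+t}\,d\mu_0(t),\qquad F_0=\int\Big(\frac t{\ell+t}\Big)^2d\mu_0(t).$$

**Lemma 4.** Let the features be Gaussian and $d=\lfloor\alpha n\rfloor$ with $\alpha\in(0,1)$. If some $\ell>0$ satisfies

$$T_0<\alpha<F_0+\frac{\kappa\gamma^2\|x\|^2}{(1+\ell)^2},\tag{10}$$

then $\mathbb P(\operatorname{mar}(D)<0)\to1$.

*Proof.* We compute the limit of a normalized log-determinant on the positive axis, and show that it cannot be a limit of harmonic functions.

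*Step 1: reduction.* Consider the span of the core coordinates and the $K$ normalized indicators of the groups of leaves. This subspace is invariant under $A$ and $A^T$. On it, $A$ has matrix

$$A_1=\begin{pmatrix}\hat A&0\\-\gamma\sqrt p\,E&I_K\end{pmatrix},\qquad\hat A=I_K\otimes A_c,\quad E=I_K\otimes e_1^T.$$

On the orthogonal complement, $A$ is a symmetric positive definite matrix $A_0$. Its spectral distribution is within $O(K/n)$ of $\mu_0$ in total variation. By rotation invariance,

$$D=S+\Gamma A_1\Gamma^T/d,\qquad S=G^TA_0G/d,$$

where $G$ and $\Gamma=(\Gamma_1,\Gamma_2)$ are independent standard Gaussian matrices.

For $\operatorname{Re}z>0$, let $H_{ij}=\Gamma_i^T(z+S)^{-1}\Gamma_j/d$. Sylvester's identity, one block column operation and a rescaling give $\det(z+D)=\det(z+S)\det\mathcal M(z)$, where

$$\mathcal M(z)=\begin{pmatrix}I+H_{11}\hat A&\sqrt p\,H_{12}\\ \gamma E+H_{21}\hat A/\sqrt p&I+H_{22}\end{pmatrix}.$$

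Set $u_n=K^{-1}\log|\det\mathcal M|$. If $\operatorname{mar}(D)\ge0$, then $u_n$ is harmonic on $\{\operatorname{Re}z>0\}$.

Since $\|(z+S)^{-1}\|\le1/\operatorname{Re}z$, we have $\mathbb E\|\mathcal M(z)\|_F^2=O(K)$ locally uniformly. By subharmonicity, the supremum of $\|\mathcal M\|_F^2/K$ on a compact set has bounded expectation. The arithmetic–geometric mean inequality then shows that the supremum of $u_n$ on that set is bounded above in probability.

*Step 2: the limit for real $z>0$.* The equation $z=\ell(1-T_0/\alpha)$ defines a real-analytic bijection between $z>0$ and $\{\ell>0:T_0<\alpha\}$. Its derivative is $dz/d\ell=1-F_0/\alpha>0$.

By [3, Theorem 1.1], normalized analytic linear statistics of $S$ are within $O_{\mathbb P}(1/n)$ of their finite-$n$ Marchenko–Pastur values. Passing to $\mu_0$ costs $O(K/n)$, by the implicit function theorem. Thus

$$\frac{\operatorname{tr}(z+S)^{-1}}d=\frac1\ell+O_{\mathbb P}(K/n),\qquad\frac{\operatorname{tr}(z+S)^{-2}}d=\frac\alpha{\ell^2(\alpha-F_0)}+O_{\mathbb P}(K/n).$$

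Given $S$ and $\Gamma_1$, the columns of $\sqrt p\,H_{12}$ are independent centered Gaussians with covariance $pd^{-2}\Gamma_1^T(z+S)^{-2}\Gamma_1$. Apply Hanson–Wright to this covariance and to the blocks $H_{ij}$. Since $K$ is polylogarithmic, we obtain, in operator norm,

$$\mathcal M(z)=\mathcal M_0+O_{\mathbb P}(n^{-1/4}),\qquad\mathcal M_0=\begin{pmatrix}I+\hat A/\ell&X\\\gamma E&(1+1/\ell)I\end{pmatrix}.$$

Here $X$ has i.i.d. centered Gaussian entries of variance $\kappa/(K\ell^2(\alpha-F_0))$. Taking a Schur complement gives

$$\det\mathcal M_0=\big[(1+1/\ell)\det(I+A_c/\ell)\big]^K\det(I-\sigma Z),\qquad\sigma^2=\frac{\kappa\gamma^2\|x\|^2}{(1+\ell)^2(\alpha-F_0)},$$

where $Z$ is $K\times K$ with i.i.d. $N(0,1/K)$ entries.

For each fixed $\sigma>0$, the proof of the circular law [6, Section 4] gives $K^{-1}\log|\det(I-\sigma Z)|\to\mathcal U(\sigma)$ in probability, where

$$\mathcal U(\sigma)=0\quad(\sigma\le1),\qquad\mathcal U(\sigma)=\log\sigma-\tfrac12(1-\sigma^{-2})>0\quad(\sigma>1).$$

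By [15], $\|(I-\sigma Z)^{-1}\|\le K^2$ with probability tending to one. So $\|\mathcal M_0^{-1}\|=O_{\mathbb P}(K^2)$, and the error $O_{\mathbb P}(n^{-1/4})$ does not affect the limit. We conclude that, in probability,

$$u_n(z)\to u(z):=\log\big[(1+1/\ell)\det(I+A_c/\ell)\big]+\mathcal U(\sigma(z)).$$

*Step 3: contradiction.* The function $u$ is continuous, and its first term is real-analytic. By (10), $\sigma(z_0)>1$ for some $z_0>0$, whereas $\sigma(z)\to0$ as $z\to\infty$. Hence $u$ is not real-analytic on $[z_0,z_1]$ when $z_1$ is large. Choose a disc that contains this interval and whose closure lies in the open right half-plane.

Suppose $\mathbb P(\operatorname{mar}(D)\ge0)\ge2\epsilon>0$ along a subsequence. Place all the matrices on one probability space. Pass to a further subsequence on which $u_n(z)\to u(z)$ almost surely for every rational $z\in[z_0,z_1]$.

By Step 1, with probability at least $\epsilon$, infinitely many $u_n$ are harmonic on the disc and bounded above by one constant. By Harnack's theorem, a subsequence of these converges locally uniformly to a harmonic function. That function equals $u$ on $[z_0,z_1]$, so $u$ is real-analytic there. This is a contradiction. ∎

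**Proof of Theorem 2(2).** Take $r=2$, $w_0=1$ and $\kappa\in(\alpha-\frac12,\,2\alpha-1)$. Let $\gamma\uparrow1$ and then $\ell\downarrow0$. Both $T_0$ and $F_0$ tend to $(1+\kappa)/2$, and $x\to(\frac12,\frac12)$. The limiting form of (10) is

$$\frac{1+\kappa}2<\alpha<\frac12+\kappa,$$

which holds by the choice of $\kappa$. So (10) holds for one small $\ell$ and all $\gamma<1$ close enough to $1$. ∎

**Proof of Theorem 3(2).** Take $r=1$, $\kappa=1$, $w_0=1/R$ and $\ell=(1-\gamma)/R$. Then $x=1/2$, and (10) becomes

$$\frac1{1+\ell}<\alpha<\frac{1+\gamma^2/4}{(1+\ell)^2}.$$

The left endpoint is less than $1$. The interval is nonempty exactly when $R\gamma^2>4(1-\gamma)$, which is the condition $\gamma>\gamma_c(R)$. ∎
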